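\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Kernel Ridge Riesz Representers:\\
Generalization from One Variance Calculation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singh showed that kernel ridge Riesz representers (KRRR), a family that includes
kernel balancing weights, converge in population $L_2$ as fast as kernel ridge
regression does. That proof rests on
(i) a decomposition of the error around the population ridge solution,
(ii) perturbation bounds for the inverse of a random operator, and
(iii) three uses of Bernstein's inequality in Hilbert space.

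I give a short, self-contained proof with none of these steps. Evaluating the
first order condition at the estimation error bounds that error, on every
sample, in terms of one weighted sum of squared centered averages. The mean of
this sum is a sum of scalar variances, and Markov's inequality finishes the
proof. The argument uses fewer assumptions, and it removes the logarithm from the
rate at minimal smoothness.
\end{abstract}

\section{Introduction}

A confidence interval for a treatment effect typically requires weights that make
the treated and untreated groups comparable. The ideal weights form the Riesz
representer of a linear functional, and a standard estimator fits them in a
reproducing kernel Hilbert space (RKHS) with a ridge penalty. Inference with
sample splitting depends on how accurate the fitted weights are at new
observations.

The main theorem of Singh \cite[Theorems 1 and 2]{singh} quantifies this
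accuracy. Under spectral decay of order $b$ and smoothness of order $c>1$, the
kernel ridge Riesz representer (KRRR) has mean square error of order
$n^{-bc/(bc+1)}$, measured from the best approximation in the RKHS. The proof
adapts the operator analysis of Caponnetto and De Vito \cite{cdv}, and quotes
most of its intermediate estimates from that work.

The contribution of this paper is a proof that takes about a page and a half,
with no quoted estimates. Its tools are an eigenbasis and the inequalities of
Cauchy--Schwarz and Markov. Two observations keep it short. First, the linear and
quadratic parts of the loss fluctuate in the same way, so one statistic controls
both. Second, the first order condition already bounds the RKHS norm of the
error, and that bound suffices to pass from training error to generalization
error. There is no need for an event on which the empirical and population
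covariances are close.

As a secondary contribution, the same argument gives the rate $n^{-b/(b+1)}$ at
$c=1$, where \cite{singh} has an additional logarithm. I also give a short proof
of the matching lower bound, which \cite{singh} quotes from \cite{cdv}.

Section~\ref{sec:related} compares the argument with earlier ones.
Section~\ref{sec:setup} defines the estimator and lists the assumptions.
Section~\ref{sec:result} states the theorem, and Section~\ref{sec:proof} proves
it in full.

\section{Related work}\label{sec:related}

The theorem is due to \cite{singh}. Its proof controls three events by a Hilbert
space Bernstein inequality, one of them in Hilbert--Schmidt norm. It then
combines these events through a three-term decomposition and two bounds on an
empirical resolvent, relying on \cite[eqs.~36, 39, 41, 43, 47, 49]{cdv}. Later
work applies the estimator \cite{bxf} and identifies it with a sieve estimator
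\cite{bs}; I am not aware of a second proof of the theorem. I keep the central
insight of \cite{singh}, that mean square continuity bounds the counterfactual
effective dimension by the usual one. In coordinates, it is the first variance
bound in the proof of Lemma~\ref{lemma:main}.

For the special case of regression, two alternatives to \cite{cdv} are especially
relevant. The closest is that of Lin, Guo, and Zhou \cite{lgz}, who obtain bounds
in expectation for every sample size and remove the logarithm at $c=1$. They
center at the population ridge solution, expand a difference of operator inverses
to second order, and derive higher moments from an exponential inequality. The
second variance bound in the proof of Lemma~\ref{lemma:main} appears there in
operator form. Step 3 of Proposition~\ref{prop:det} is a scalar replacement for
their expansion. Mourtada and Rosasco \cite{mr} avoid concentration through
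exchangeability, the Sherman--Morrison identity, and operator convexity. Their
analysis requires a correctly specified regression with conditionally centered
noise, and their bias bound does not improve beyond $c=1$. Hence it does not give
the present theorem.

I also borrow classical devices. Diagonalizing the penalized norm and applying
Cauchy--Schwarz to the coefficients goes back to the smoothing spline literature
\cite{silverman,guqiu}. Testing optimality against the error is a form of the
basic inequality of penalized estimation \cite{vdg}. The lower bound combines a
$\chi^2$ calculation with a small ball probability, in the manner of
\cite{cgz,vj}. What I add is the reduction of the KRRR theorem to one statistic
and one deterministic inequality.

\section{Key assumptions and main results}\label{sec:setup}

\subsection{Warm up: From balancing weights to Riesz representers}

Let $W=(D,X)$ consist of a binary treatment and covariates, with propensity score
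$\pi_0(X)$ bounded away from zero and one. The balancing weight
$\alpha_0(W)=D/\pi_0(X)-(1-D)/\{1-\pi_0(X)\}$ satisfies
$\mathbb{E}\{f(1,X)-f(0,X)\}=\mathbb{E}\{\alpha_0(W)f(W)\}$ for each square
integrable $f$. The general problem replaces $f(1,x)-f(0,x)$ with a known formula
$m(w,f)$.

Throughout, $W_1,\dots,W_n$ are independent with common law $P$. I write
$P(g)=\int g\,\mathrm{d}P$, $P_n(g)=n^{-1}\sum_i g(W_i)$, and
$\|g\|_2^2=P(g^2)$. From now on, $\mathbb{E}$ and $\mathbb{P}$ refer to the
randomness of the sample. Let $m_f$ denote the function $w\mapsto m(w,f)$, which
is assumed measurable.

\begin{assumption}[Mean square continuity]\label{a:cont}
The map $f\mapsto P(m_f)$ is linear, and $P(m_f^2)\leq\bar M\|f\|_2^2$ for every
$f\in L_2$.
\end{assumption}

The Riesz representer is then the element $\alpha_0\in L_2$ with
$P(m_f)=P(\alpha_0f)$ for every $f\in L_2$.

\subsection{RKHS notation and key assumptions}

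\begin{assumption}[RKHS regularity]\label{a:rkhs}
$H$ is a separable RKHS of measurable functions, with kernel satisfying
$k(w,w)\leq\kappa$. For each $w$, the map $f\mapsto m(w,f)$ is linear and
continuous on $H$.
\end{assumption}

On $H$, the bilinear form $P(fg)$ is positive semidefinite with trace at most
$\kappa$. The spectral theorem therefore provides an orthonormal basis $(u_j)$ of
$H$ that is also orthogonal in $L_2$. Put $\eta_j=\|u_j\|_2^2\leq\kappa$. The
positive $\eta_j$ are the nonzero eigenvalues of the kernel integral operator,
and I number them $\eta_1\geq\eta_2\geq\cdots$. Basis vectors with $\eta_j=0$, if
there are any, carry other labels and remain in all sums over the basis.

Mis-specification is allowed: $\alpha_0$ need not lie in $H$. As in \cite{singh},
the target is a minimizer $\alpha_H$ of $\|\alpha-\alpha_0\|_2$ over $H$, which
is assumed to exist. Coordinates with $\eta_j=0$ do not affect $L_2$ distances,
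so I take $\alpha_H=\sum_ja_ju_j$ with $a_j=0$ whenever $\eta_j=0$.

\begin{assumption}[Smoothness]\label{a:c}
For some $c\in[1,2]$ and $R>0$, $\sum_{j:\eta_j>0}a_j^2\eta_j^{1-c}\leq R$.
\end{assumption}

\begin{assumption}[Spectral decay]\label{a:b}
Either $b\in(1,\infty)$ and $\eta_j\leq\bar Bj^{-b}$ for all $j\geq1$, or
$b=\infty$ and $\dim H\leq\bar B$. In the latter case, $1/b$ means $0$.
\end{assumption}

Let $\mathcal{P}(b,c)$ be the set of laws that satisfy
Assumptions~\ref{a:cont}--\ref{a:b} with given constants
$(\bar M,\kappa,R,\bar B)$. Assumption~\ref{a:c} is the condition
$\alpha_H\in H^c$ of \cite{singh}, with the radius made
explicit.\footnote{In \cite{singh}, $R$ enters through the constant in the proof
of Theorem 2, and separability enters through the series expansion of the feature
map.} That paper also assumes a Polish sample space and a bounded, characteristic
counterfactual kernel. I do not need these conditions.

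\begin{definition}[KRRR; \cite{singh}]
For $\lambda>0$, $\tilde\alpha$ is the minimizer over $H$ of
$P_n(\alpha^2-2m_\alpha)+\lambda\|\alpha\|_H^2$. Its generalization error is
$\mathcal{R}(\tilde\alpha)=\|\tilde\alpha-\alpha_H\|_2^2$.
\end{definition}

This loss is continuous and strongly convex, so $\tilde\alpha$ exists and is
unique. Differentiating the objectives of $\alpha_H$ and $\tilde\alpha$ in a
direction $f\in H$ gives
\begin{equation}\label{eq:foc}
P(\alpha_Hf)=P(m_f),\qquad
P_n(\tilde\alpha f)+\lambda\langle\tilde\alpha,f\rangle_H=P_n(m_f).
\end{equation}

\subsection{Preview of main results}

I construct a statistic $Z\geq0$ whose second moment is at most of order
$\lambda^{-1/b}/n$ (Lemma~\ref{lemma:main}). Using only \eqref{eq:foc} and
smoothness, I show that every sample satisfies
$$
\|\tilde\alpha-\alpha_H\|_2\leq
(2+Z^2/\lambda)\{(1+\|\alpha_H\|_H)Z+(R\lambda^c)^{1/2}\}
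$$
(Proposition~\ref{prop:det}). For each choice of $\lambda$ in \cite{singh},
$Z^2=O_p(\lambda^c)$. The first factor is then $O_p(1)$ and the second is
$O_p(\lambda^{c/2})$.

\section{Generalization error with mis-specification}\label{sec:result}

One finite sample statement covers the three regimes of \cite{singh}.

\begin{theorem}[Upper bound; cf.\ Theorem 2 of \cite{singh}]\label{thm:main}
There is a constant $C$, depending only on $(\bar M,\kappa,R,\bar B,b,c)$, with
the following property. If $0<\lambda\leq1$ and $n\lambda^{c+1/b}\geq1$, then for
every $P\in\mathcal{P}(b,c)$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:finite}
\mathbb{P}\{\mathcal{R}(\tilde\alpha)>C\delta^{-3}\lambda^c\}\leq\delta.
\end{equation}
In particular,
$$
\lim_{\tau\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal{P}(b,c)}
\mathbb{P}\{\mathcal{R}(\tilde\alpha)>\tau r_n\}=0,
$$
where
$$
r_n=\begin{cases}
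n^{-1}&\text{if } b=\infty,\ c=2,\ \lambda=n^{-1/2};\\
n^{-bc/(bc+1)}&\text{if } b<\infty,\ c\in[1,2],\ \lambda=n^{-b/(bc+1)};\\
\{\ln(n)/n\}^{b/(b+1)}&\text{if } b<\infty,\ c=1,\
 \lambda=\{\ln(n)/n\}^{b/(b+1)}.
\end{cases}
$$
\end{theorem}

The second row includes $c=1$, which \cite{singh} excludes. Thus the logarithm in
the third row can be avoided.

\begin{remark}[Finite dimension]\label{rem:finite}
The first row is stated in \cite{singh} without specifying $c$. In finite
dimension, every $\alpha_H$ satisfies Assumption~\ref{a:c} with $c=2$ and some
$R$, so the row covers every fixed distribution. For uniformity at
$\lambda=n^{-1/2}$, the radius has to be measured with $c=2$:
Appendix~\ref{app:finite} gives a counterexample for each $c<2$. For such $c$,
\eqref{eq:finite} still gives the uniform rate $n^{-1}$ with the choice
$\lambda=n^{-1/c}$.
\end{remark}

\begin{remark}[Causal functions]
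For heterogeneous effects, \cite{singh} multiplies $\tilde\alpha$ by a local
weight with $\|\ell_h\|_\infty=O(h^{-1})$. The rate $h^{-2}r_n$ given there
follows from
$\|\ell_h\tilde\alpha-\ell_h\alpha_H\|_2^2\leq
\|\ell_h\|_\infty^2\mathcal{R}(\tilde\alpha)$.
\end{remark}

Theorem 1 of \cite{singh} adds that the rate is optimal for some formulas $m$.
The relevant formula is that of regression: $W=(X,Y)$ with $|Y|\leq1$, the kernel
depends on $X$ alone, and $m(w,f)=yf(w)$. Here $\bar M=1$.

\begin{proposition}[Optimality; cf.\ Theorem 2 of \cite{cdv}]\label{prop:lower}
Consider regression with $b\in(1,\infty)$ and $c\in[1,2]$. Suppose that, for some
$\underline B>0$, a law of $X$ has $\underline B\leq j^b\eta_j\leq\bar B$ for all
$j\geq1$. Then there is $\tau>0$ such that
$$
\lim_{n\to\infty}\inf_{\hat\gamma}\sup_{P\in\mathcal{P}(b,c)}
\mathbb{P}\{\|\hat\gamma-\alpha_H\|_2^2>\tau n^{-bc/(bc+1)}\}=1,
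$$
where $\hat\gamma$ ranges over all estimators that return a function of $x$.
\end{proposition}

Appendix~\ref{app:lower} contains the proof.

\section{Proof via one variance calculation}\label{sec:proof}

Fix $\lambda>0$ and $P\in\mathcal{P}(b,c)$. The argument has three parts:
(i) collect all of the randomness in one statistic (Lemma~\ref{lemma:main});
(ii) bound the error in terms of that statistic (Proposition~\ref{prop:det});
(iii) apply Markov's inequality.

\begin{definition}[Penalized norm, effective dimension, and fluctuation]
For $f=\sum_jf_ju_j\in H$, let
$$
\|f\|_\lambda^2=\|f\|_2^2+\lambda\|f\|_H^2=\sum_j(\eta_j+\lambda)f_j^2.
$$
Write $G=P_n-P$. Define $\mathcal{N}(\lambda)$ and $Z\geq0$ by
$$
\mathcal{N}(\lambda)=\sum_j\frac{\eta_j}{\eta_j+\lambda},\qquad
Z^2=\sum_j\frac{G(m_{u_j})^2+\sum_lG(u_ju_l)^2}{\eta_j+\lambda}.
$$
\end{definition}

\begin{lemma}[Main lemma]\label{lemma:main}
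We have $\mathbb{E}(Z^2)\leq(\bar M+\kappa)\mathcal{N}(\lambda)/n$. Moreover, for
all $f,g\in H$,
\begin{equation}\label{eq:cs}
|G(m_f)|\leq Z\|f\|_\lambda,\qquad |G(fg)|\leq Z\|f\|_\lambda\|g\|_H.
\end{equation}
\end{lemma}

\begin{proof}
Any fixed $v\in L_2$ has $\mathbb{E}\{G(v)^2\}\leq P(v^2)/n$. By Parseval's
identity, $\sum_lu_l(w)^2=k(w,w)\leq\kappa$. Together with
Assumption~\ref{a:cont}, these facts give
$$
\mathbb{E}\{G(m_{u_j})^2\}\leq\frac{\bar M\eta_j}{n},\qquad
\sum_l\mathbb{E}\{G(u_ju_l)^2\}\leq\frac1nP\Big(u_j^2\sum_lu_l^2\Big)
\leq\frac{\kappa\eta_j}{n}.
$$
Divide by $\eta_j+\lambda$ and sum over $j$ for the first claim. On a given
sample, $G(m_f)$ and $G(fg)$ are linear and continuous on $H$ in each argument.
Hence $G(m_f)=\sum_jf_jG(m_{u_j})$ and $G(fg)=\sum_jf_j\sum_lg_lG(u_ju_l)$. To
obtain \eqref{eq:cs}, apply Cauchy--Schwarz in $l$, and then in $j$ with weights
$\eta_j+\lambda$.
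\end{proof}

\begin{proposition}[Deterministic bound]\label{prop:det}
Let $S=(1+\|\alpha_H\|_H)Z+(R\lambda^c)^{1/2}$. On every sample,
$\|\tilde\alpha-\alpha_H\|_\lambda\leq(2+Z^2/\lambda)S$.
\end{proposition}

\begin{proof}
Put $\Delta=\tilde\alpha-\alpha_H$, and assume $\Delta\neq0$.
\begin{enumerate}
\item Bias. Since $c\in[1,2]$, we have
$\eta_j+\lambda\geq\eta_j^{c-1}\lambda^{2-c}$ whenever $\eta_j>0$. By
Cauchy--Schwarz and Assumption~\ref{a:c},
$$
\lambda|\langle\alpha_H,\Delta\rangle_H|
\leq\Big(\sum_j\frac{\lambda^2a_j^2}{\eta_j+\lambda}\Big)^{1/2}\|\Delta\|_\lambda
\leq(R\lambda^c)^{1/2}\|\Delta\|_\lambda.
$$

\item Training error. Take $f=\Delta$ in both equations of \eqref{eq:foc}. Then
use \eqref{eq:cs} and Step 1:
\begin{equation}\label{eq:basic}
P_n(\Delta^2)+\lambda\|\Delta\|_H^2
=G(m_\Delta)-G(\Delta\alpha_H)-\lambda\langle\alpha_H,\Delta\rangle_H
\leq S\|\Delta\|_\lambda.
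\end{equation}
Since $P_n(\Delta^2)\geq0$, it also follows that
$\|\Delta\|_H\leq(S\|\Delta\|_\lambda/\lambda)^{1/2}$.

\item Generalization error. The left side of \eqref{eq:basic} equals
$\|\Delta\|_\lambda^2+G(\Delta^2)$, and
$|G(\Delta^2)|\leq Z\|\Delta\|_\lambda\|\Delta\|_H$ by \eqref{eq:cs}. After
dividing by $\|\Delta\|_\lambda$,
$$
\|\Delta\|_\lambda\leq S+Z\|\Delta\|_H
\leq S+\Big(\frac{Z^2S}{\lambda}\cdot\|\Delta\|_\lambda\Big)^{1/2}
\leq S+\frac{Z^2S}{2\lambda}+\frac{\|\Delta\|_\lambda}{2}.
$$
Move the last term to the left and multiply by two. \qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $b=\infty$, then $\mathcal{N}(\lambda)\leq\bar B$. Otherwise,
$$
\mathcal{N}(\lambda)\leq\int_0^\infty\min\Big(1,\frac{\bar B}{\lambda t^b}\Big)
\,\mathrm{d}t=\frac{b}{b-1}\Big(\frac{\bar B}{\lambda}\Big)^{1/b}.
$$
In either case, Lemma~\ref{lemma:main} gives
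$\mathbb{E}(Z^2)\leq K\lambda^{-1/b}/n\leq K\lambda^c$, where $K$ depends only on
$(\bar M,\kappa,\bar B,b)$. By Markov's inequality, $Z^2\leq K\lambda^c/\delta$
with probability at least $1-\delta$. Substitute this into
Proposition~\ref{prop:det}, noting that $\lambda^c\leq\lambda$ and
$\|\alpha_H\|_H^2\leq\kappa^{c-1}R$:
$$
\mathcal{R}(\tilde\alpha)^{1/2}\leq
(2+K)\big[\{1+(\kappa^{c-1}R)^{1/2}\}K^{1/2}+R^{1/2}\big]\,
\delta^{-3/2}\lambda^{c/2}.
$$
This is \eqref{eq:finite}. For $n\geq3$, each row of the theorem has
$\lambda\leq1$, $n\lambda^{c+1/b}\geq1$, and $r_n=\lambda^c$. Therefore
$\mathbb{P}\{\mathcal{R}(\tilde\alpha)>\tau r_n\}\leq(C/\tau)^{1/3}$, uniformly
over $n\geq3$ and $P\in\mathcal{P}(b,c)$.
\end{proof}

\begin{remark}[Exponential tails]
An intermediate bound in \cite{singh} depends on $\delta$ logarithmically. The
theorem does not require this, but Proposition~\ref{prop:det} accommodates it.
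Write $Z=\|G(\zeta)\|$, where $\zeta(w)\in\ell_2$ has coordinates
$m(w,u_j)/(\eta_j+\lambda)^{1/2}$ and $u_j(w)u_l(w)/(\eta_j+\lambda)^{1/2}$. If
$\sum_jm(w,u_j)^2\leq\kappa^{(m)}$, as \cite{singh} assumes, then
$\|\zeta\|\leq A=\{(\kappa^{(m)}+\kappa^2)/\lambda\}^{1/2}$. Bernstein's
inequality \cite[Proposition 2]{cdv} states that, with probability at least
$1-\delta$,
$$
Z\leq2\ln(2/\delta)\big[2A/n+\{P(\|\zeta\|^2)/n\}^{1/2}\big].
$$
Here $P(\|\zeta\|^2)\leq(\bar M+\kappa)\mathcal{N}(\lambda)$, and the conditions
of Theorem~\ref{thm:main} imply $(n^2\lambda)^{-1}\leq\lambda^c$. Hence
$\ln^6(2/\delta)$ may replace $\delta^{-3}$ in \eqref{eq:finite}, with $C$ now
depending on $\kappa^{(m)}$ as well. Whenever the displayed bound is at most
$\lambda^{1/2}$, so may $\ln^2(2/\delta)$.
\end{remark}

\section{Discussion}

The generalization error of KRRR is governed by a single sum of squares. Mean
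square continuity controls the part that comes from the formula $m$, boundedness
of the kernel controls the rest, and the ridge penalty converts training error
into generalization error. The semiparametric applications in \cite{singh} take
the rate as an input, so Theorem~\ref{thm:main} can be used in them directly.

Independence enters the upper bound only through
$\mathbb{E}\{G(v)^2\}\leq P(v^2)/n$. The same proof therefore applies to any
sampling scheme with marginal law $P$ for which this holds up to a constant. One
example is a sample of independent clusters of bounded size.

\appendix

\section{Deferred proofs from Section~\ref{sec:result}}

Theorem~\ref{thm:main} does not depend on this appendix.

\subsection{Optimality}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix the law of $X$ in the hypothesis. The functions
$\varphi_j=\eta_j^{-1/2}u_j$, $j\geq1$, are orthonormal in $L_2$. Set
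$$
d=\lceil n^{1/(bc+1)}\rceil,\qquad
s=\min\{1/8,\,R\underline B^c,\,(\underline B/\kappa)^c\},\qquad
\epsilon^2=s\,d^{-(bc+1)}.
$$
\begin{enumerate}
\item Alternatives. For $\sigma\in\{-1,1\}^d$, let
$\gamma_\sigma=\epsilon\sum_{j\leq d}\sigma_j\varphi_j$. For this function, the
sum in Assumption~\ref{a:c} is
$\epsilon^2\sum_{j\leq d}\eta_j^{-c}\leq s\underline B^{-c}
\leq\min(R,\kappa^{-c})$. Consequently,
$\gamma_\sigma(x)^2\leq\kappa\|\gamma_\sigma\|_H^2
\leq\kappa\cdot\kappa^{c-1}\kappa^{-c}=1$.
Let $Q$ be the law under which $Y$ is a uniform sign independent of $X$, and let
$P_\sigma$ have density $1+y\gamma_\sigma(x)$ with respect to $Q$. Under
$P_\sigma$, the law of $X$ is unchanged and the regression function is
$\gamma_\sigma$. Thus $\alpha_H=\gamma_\sigma$ and
$P_\sigma\in\mathcal{P}(b,c)$. Since $n\epsilon^2\leq1/8$, the likelihood ratio
$L_\sigma=\mathrm{d}P_\sigma^n/\mathrm{d}Q^n$ satisfies
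$$
\int L_\sigma^2\,\mathrm{d}Q^n=(1+d\epsilon^2)^n\leq e^{d/8}.
$$

\item Small balls. Let $g$ be a square integrable function of $x$, and let $g_j$
be its $L_2$ inner product with $\varphi_j$. By $\cosh(t)\leq e^{t^2/2}$ and
Bessel's inequality,
$$
2^{-d}\sum_\sigma e^{-\|g-\gamma_\sigma\|_2^2/(2\epsilon^2)}
=e^{-d/2}e^{-\|g\|_2^2/(2\epsilon^2)}\prod_{j\leq d}\cosh(g_j/\epsilon)
\leq e^{-d/2}.
$$
Hence $\|g-\gamma_\sigma\|_2^2\leq d\epsilon^2/2$ for at most a fraction
$e^{-d/4}$ of the vectors $\sigma$. The same is trivially true if
$\|g\|_2=\infty$.

\item Change of measure. Given $\hat\gamma$, let $E_\sigma$ be the event
$\|\hat\gamma-\gamma_\sigma\|_2^2\leq d\epsilon^2/2$. Apply Cauchy--Schwarz
jointly in $\sigma$ and the sample:
$$
2^{-d}\sum_\sigma P_\sigma^n(E_\sigma)
=2^{-d}\sum_\sigma\int L_\sigma1_{E_\sigma}\,\mathrm{d}Q^n
\leq(e^{d/8}e^{-d/4})^{1/2}=e^{-d/16}.
$$
So for some $\sigma$, the squared error exceeds $d\epsilon^2/2$ with probability
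at least $1-e^{-d/16}$, which tends to one. Finally, $d\leq2n^{1/(bc+1)}$ gives
$d\epsilon^2/2\geq\tau n^{-bc/(bc+1)}$ with $\tau=2^{-bc-1}s$. \qedhere
\end{enumerate}
\end{proof}

\subsection{The radius in finite dimension}\label{app:finite}

This example justifies Remark~\ref{rem:finite}. Fix $c\in[1,2)$ and
$\lambda=n^{-1/2}$. Consider regression with $X\in\{0,1\}$ and $k(x,x')=xx'$, so
that $\dim H=1$. Let $X=1$ with probability $\lambda$, and let $Y$ equal the
constant $a=\lambda^{(c-1)/2}$. Then $\eta_1=\lambda$ and $\alpha_H(x)=ax$, so
this law belongs to $\mathcal{P}(\infty,c)$ with $\bar M=\kappa=R=\bar B=1$.

Writing $\bar X$ for the sample mean of $X$,
$$
\tilde\alpha(x)=\frac{a\bar X}{\bar X+\lambda}\,x,\qquad
\mathcal{R}(\tilde\alpha)=\lambda^c\Big(\frac{\lambda}{\bar X+\lambda}\Big)^2.
$$
By Markov's inequality, $\bar X\leq2\lambda$ with probability at least $1/2$. On
that event, $n\mathcal{R}(\tilde\alpha)\geq n^{1-c/2}/9$, which diverges. Thus at
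$\lambda=n^{-1/2}$, the rate $n^{-1}$ is not uniform over this class.

\end{document}
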